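\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{thrm}{Theorem}
\newtheorem{athm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\bG}{\boldsymbol\Gamma}
\newcommand{\bO}{\boldsymbol\Omega}
\newcommand{\bL}{\boldsymbol\Lambda}
\newcommand{\bP}{\boldsymbol\Psi}
\newcommand{\bS}{\mathbf S}
\newcommand{\bA}{\mathbf A}
\newcommand{\bg}{\mathbf g}
\newcommand{\bw}{\mathbf w}
\newcommand{\bu}{\mathbf u}
\newcommand{\br}{\mathbf r}
\newcommand{\bH}{\mathbf H}
\newcommand{\vt}{\boldsymbol\vartheta}
\newcommand{\vh}{\widehat{\boldsymbol\vartheta}_N}
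\newcommand{\cW}{\mathcal W}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}

\title{The Continuous Latent Ornstein--Uhlenbeck Dynamics Framework Revisited: Short Proofs of Exact Parameterization, Identifiability, and Asymptotic Normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ordinal scores collected at irregular clinical visits are often modeled as noisy readings of a latent continuous-time process. The Continuous Latent Ornstein--Uhlenbeck Dynamics (CLOUD) model of Wu, Wang, and Huang is of this type. Its theory consists of an exact parameterization of the valid dynamics, an identifiability theorem, and a large-sample theorem for the maximum-likelihood estimator and the posterior. We give short, self-contained proofs of all three at full strength. Writing the latent path as an explicit function of the parameter and a fixed Brownian path removes every covariance estimate from the large-sample proof. The limit statements then follow from one Hessian bound and the classical Laplace argument, and the assumed lower bound on the gap between visits can be dropped. For identifiability, a sign flip of one Gaussian variable replaces both Price's theorem and Plackett's identity, and a tail limit replaces a cumulant calculation.
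\end{abstract}
\noindent\textbf{Keywords:} Bernstein--von Mises theorem; Identifiability; Item response theory; Longitudinal ordinal data; Ornstein--Uhlenbeck process; Symmetrization.

\section{Introduction}
Longitudinal studies often follow several related disease processes through categorical items, recorded at times that vary between subjects. A natural model lets a multivariate Ornstein--Uhlenbeck (OU) process drive an item response model \citep{Tran2021}. \citet{Wu2026}, abbreviated WWH below, added a covariate-dependent trend and a Lyapunov parameterization of the drift to obtain the CLOUD model. They proved that the parameterization is exact (their Theorem~1) and that the population parameters are identifiable (Theorem~E.1). Their theory culminates in the asymptotic normality of the estimator and of the posterior, with correct coverage of credible intervals (Theorem~F.1). The parameterization comes from control theory and the study of nonreversible diffusions \citep{Ohara1993,Lelievre2013,Gillis2017}; see also \citet{Monti2026}. For the other two theorems, we know of no proofs besides those of WWH.

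The work in those proofs is concentrated in three places. First, smoothness of the marginal likelihood is obtained by differentiating the joint density of the latent states, which requires uniform control of their inverse covariance. An appeal to a general limit theorem \citep{vdV1998,Miller2021} would not avoid this step, because smoothness is among the hypotheses of such theorems. Second, the likelihood is expanded at the true parameter, so the posterior must be localized, normalized, and recentered in separate stages. Furthermore, identification uses the logistic characteristic function and two Gaussian differentiation identities, one for each link \citep{Plackett1954,Price1958,Voigtlaender2021}.

We simplify each of these parts. First, we move the parameter from the density into the integrand, so that no latent density or inverse covariance appears. This applies the pathwise differentiation method of Monte Carlo analysis \citep[Section~7.2]{Glasserman2004} to a noncentered representation \citep{Papaspiliopoulos2007}; WWH use a discrete-time representation of this kind for sampling. Second, we expand at the maximum-likelihood estimator, where the limit is nonrandom and dominated convergence suffices. This step is the classical Laplace argument, in the manner of \citet{Walker1969} and \citet[Theorem~4]{Miller2021}, and we prove it in full. Third, we recover the lagged covariances for both links from one sign-flip identity. The inequality it yields is the strict bivariate case of that of \citet{Slepian1962}, and the device is two-point symmetrization \citep{Baernstein1976}, as in the usual proof of Chebyshev's association inequality. The order of the identification argument (single responses, pairs, analytic continuation, anchors) is that of WWH, but none of their results is used.

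Section~\ref{sec:methods} describes the model and the results, and Section~\ref{sec:dis} compares the proofs. Appendices~\ref{app:par}--\ref{app:asy} contain the assumptions and complete arguments.

\section{Methods}\label{sec:methods}
\subsection{Model specification}\label{sec:model}
We describe one subject. The design $\cW$ consists of the visit times $0\le t_1<\dots<t_n$, visit-level covariates $\mathbf x_j^{(1)}$, and baseline covariates $\mathbf x^{(2)}$. The latent state in $\mathbb R^R$ is $(\boldsymbol\alpha+\boldsymbol\Phi\mathbf x^{(2)})t+\br(t)$, where
\begin{equation}\label{eq:sde}
d\br=-\bG\br\,dt+\mathbf B\,d\mathbf W,\qquad
\br(0)\sim\cN(\mathbf 0,\bO),\qquad
\mathbf B\mathbf B^\top=\bG\bO+\bO\bG^\top,
\end{equation}
and $\mathbf W$ is a standard Brownian motion independent of $\br(0)$. The pair $(\bG,\bO)$ is \emph{valid} if
\begin{equation}\label{eq:valid}
\bO\succ0,\qquad \bG\bO+\bO\bG^\top\succ0,\qquad
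\operatorname{Re}\lambda>0\ \text{ for each eigenvalue $\lambda$ of }\bG .
\end{equation}
Thus $\br$ is the stationary centered Gaussian process with $\operatorname{Cov}\{\br(t),\br(t+\tau)\}=\bO e^{-\bG^\top\tau}$ for $\tau\ge0$.

Item $k\in\{1,\dots,K\}$ has categories $0,\dots,c_k-1$ with $c_k\ge2$, finite thresholds $\theta_{k0}<\dots<\theta_{k,c_k-2}$, covariate effects $\boldsymbol\beta_k$, and a loading vector $\bL_k$. The matrix $\bL$ has rows $\bL_k^\top$. The item also has a random intercept $b_k\sim\cN(0,\sigma_k^2)$ with $\sigma_k>0$, and $\cW,\br,b_1,\dots,b_K$ are independent. Put
\[
X_k(t)=\bL_k^\top\br(t)+b_k,\qquad
\bw_j=\begin{pmatrix}\mathbf x_j^{(1)}\\ t_j\mathbf x^{(2)}\\ t_j\end{pmatrix},\qquad
\bg_k=\begin{pmatrix}\boldsymbol\beta_k\\ \boldsymbol\Phi^\top\bL_k\\ \boldsymbol\alpha^\top\bL_k\end{pmatrix}.
\]
Given $\cW$, $\br$, and $\mathbf b$, the responses $Y_{jk}$ are independent, with
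\begin{equation}\label{eq:irt}
\Pr(Y_{jk}\le m\mid\cW,\br,\mathbf b)=F(\eta_{jkm}),\qquad
\eta_{jkm}=\theta_{km}-\bg_k^\top\bw_j-X_k(t_j),
\end{equation}
for a known inverse link $F$. The population parameter is $\bP=(\boldsymbol\theta,\bL,\boldsymbol\beta,\boldsymbol\sigma,\bG,\bO,\boldsymbol\Phi,\boldsymbol\alpha)$.

\subsection{Parameter estimation}
For estimation, the drift is written as
\begin{equation}\label{eq:par}
\bG=(\bS+\bA)\bO^{-1},\qquad \bS=\bS^\top\succ0,\qquad \bA=-\bA^\top .
\end{equation}
In the next statement, $\bO$ ranges either over all positive-definite matrices or over those with unit diagonal.

\begin{thrm}[Exact parameterization; Theorem~1 of WWH]\label{thm:par}
Equation~\eqref{eq:par} defines a smooth bijection, with smooth inverse, from the triples $(\bS,\bA,\bO)$ onto the valid pairs $(\bG,\bO)$. For each $\bO$, the valid drifts form a nonempty open subset of $\mathbb R^{R\times R}$, so all $R^2$ degrees of freedom remain. The triples range over a Cartesian product, whereas for $R\ge2$ the valid pairs do not.
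\end{thrm}
Appendix~\ref{app:par} gives the proof.

\subsection{Identifiability and asymptotic properties}
Suppose that $\bO$ has unit diagonal and that each latent coordinate has an anchor item. Theorem~\ref{thm:id} shows, under the design and recording conditions of WWH, that the law of the recorded data determines $\bP$ for both the logit and probit links. Single responses determine the parameters of each item up to a scale factor. Pairs of responses then determine the lagged covariances up to the same factors, and continuation to lag zero forces every factor to equal one.

Theorem~\ref{thm:asy} concerns a growing number of independent subjects, each with boundedly many visits. It gives consistency and asymptotic normality of the maximum-likelihood estimator, a Gaussian limit for the posterior in total variation, and asymptotically correct credible intervals for smooth functionals. The latent structure enters only through Lemma~\ref{lem:smooth}, which bounds three derivatives of one subject's log likelihood.

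\section{Discussion}\label{sec:dis}
Table~\ref{tab:cmp} lists what each proof needs. The largest saving is in the large-sample theorem. There the estimates of WWH are not shortened but become unnecessary, and so does the minimum gap between visits that supported them. Apart from calculus, linear algebra, and basic facts on modes of convergence, our proofs use only the identity theorem for analytic functions, the law of large numbers, the central limit theorem, and the finiteness of the moments of the Brownian maximum.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the two sets of proofs.}\label{tab:cmp}
\begin{tabularx}{\linewidth}{@{}l>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}p{0.28\linewidth}@{}}
\toprule
Step & WWH & This paper\\
\midrule
Smooth likelihood & Eigenvalue bounds for the innovation and stacked covariances; envelopes for derivatives of the Gaussian density & Chain rule in Equation~\eqref{eq:path}\\ \addlinespace
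Limit theorems & Uniform law by finite nets; separate posterior consistency; local asymptotic normality; bounds on the normalizing constant; root-$N$ tightness; recentering by Pinsker's inequality & The bound \eqref{eq:hess} and dominated convergence\\ \addlinespace
Logistic scale & Characteristic function and fourth cumulant & The limit \eqref{eq:tail}\\ \addlinespace
Lagged covariances & Price's theorem (logit); Plackett's identity (probit); nondegeneracy check & The identity \eqref{eq:flip}\\ \addlinespace
Parameterization & Symmetric and skew parts of $\bG\bO$ & The same\\
\bottomrule
\end{tabularx}
\end{table}

Two limitations should be noted. First, the known proof of Theorem~\ref{thm:par} was already short. Ours trims it and uses an easier example, but contains no new idea. Second, as in WWH, nonsingular information and global likelihood separation are hypotheses of the large-sample theorem, and we do not verify them for particular designs.

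\appendix
\numberwithin{equation}{section}
\section*{Supplementary Material}

\section{Exact parameterization of the valid dynamics}\label{app:par}
\begin{proof}[Proof of Theorem~\ref{thm:par}]
Fix $\bO\succ0$. Splitting $\bG\bO=\bS+\bA$ into symmetric and skew parts gives a linear isomorphism $\bG\leftrightarrow(\bS,\bA)$, and both directions are smooth jointly with $\bO$. Since $2\bS=\bG\bO+\bO\bG^\top$, the second condition in \eqref{eq:valid} is the nonempty open condition $\bS\succ0$. It implies the third, because $\mathbf v^*\bG=\lambda\mathbf v^*$ with $\mathbf v\ne\mathbf0$ gives
\[
(\operatorname{Re}\lambda)\,\mathbf v^*\bO\mathbf v=\operatorname{Re}\{\mathbf v^*(\bS+\bA)\mathbf v\}=\mathbf v^*\bS\mathbf v>0 .
\]
The triples form a product by definition. For $R\ge2$, take $\bG=\operatorname{diag}(4,1,\dots,1)$, and let $\bO$ equal $\mathbf I$ except that $\Omega_{12}=\Omega_{21}=4/5$. Then $(\bG,\mathbf I)$ and $(\mathbf I,\bO)$ are valid. The pair $(\bG,\bO)$ is not, since $\bG\bO+\bO\bG^\top$ has the singular leading block $\left(\begin{smallmatrix}8&4\\4&2\end{smallmatrix}\right)$.
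\end{proof}

\section{Identifiability of the population parameters}\label{app:id}
\subsection{Measurement and design conditions}
Together with Section~\ref{sec:model}, the following conditions are Assumptions~E.1--E.5 of WWH. Only the first and third conditions in \eqref{eq:valid} are needed to identify $\bP$.

\begin{assumption}[Link]\label{a:link}
$F$ is the standard logistic or standard normal distribution function.
\end{assumption}
\begin{assumption}[Scale and anchors]\label{a:anchor}
$\bO$ has unit diagonal. For a known set of $R$ anchor items, the corresponding rows of $\bL$ form a diagonal matrix $\mathbf D$ with positive diagonal.
\end{assumption}
\begin{assumption}[Covariates]\label{a:cov}
The support of the regression vector $\bw$ lies in no affine hyperplane. For the logit link and each $k$, it contains a line segment on which $\bg_k^\top\bw$ is nonconstant.
\end{assumption}
\begin{assumption}[Lags]\label{a:lag}
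There is a nonempty open interval $J\subset(0,\infty)$ with the following property. For all items $k,l$ and all $\tau\in J$, some design in the support measures item $k$ at a time $t$ and item $l$ at time $t+\tau$.
\end{assumption}
\begin{assumption}[Recording]\label{a:rec}
Either the responses in Assumptions~\ref{a:cov}--\ref{a:lag} are always recorded, or recording is sequentially ignorable in the following sense. List the responses in a fixed order as $Y_1,\dots,Y_L$, with recording indicators $M_1,\dots,M_L$. Then $\Pr(M_j=1\mid Y_{1:L},M_{1:j-1},\cW)$ is positive and depends only on $\cW$, $M_{1:j-1}$, and the recorded part of $Y_{1:j-1}$.
\end{assumption}

\subsection{Gaussian pairs}
\begin{lem}[Sign flip]\label{lem:flip}
Let $f,h:\mathbb R\to\mathbb R$ be bounded, nonincreasing, and nonconstant. Among centered Gaussian pairs $(U,V)$ with given positive variances, $\E f(U)h(V)$ is strictly increasing in the covariance.
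\end{lem}
\begin{proof}
Rescale to unit variances, and let $H(\rho)$ be the expectation at correlation $\rho$. Given $\rho'<\rho$, write $\rho=\cos(a-b)$ and $\rho'=\cos(a+b)$, where $a,b=(\arccos\rho'\pm\arccos\rho)/2$ both lie in $(0,\pi)$. For independent standard normal $Z_1,Z_2$, put
\[
U_\pm=Z_1\cos a\pm Z_2\sin a,\qquad V_\pm=Z_1\cos b\pm Z_2\sin b .
\]
Pairs with equal signs have correlation $\rho$, and pairs with opposite signs have correlation $\rho'$. Hence
\begin{equation}\label{eq:flip}
2\{H(\rho)-H(\rho')\}=\E\bigl[\{f(U_+)-f(U_-)\}\{h(V_+)-h(V_-)\}\bigr].
\end{equation}
Both $U_+-U_-$ and $V_+-V_-$ have the sign of $Z_2$, so the integrand is nonnegative. For each value of $Z_1$, it is positive for all large $Z_2$.
\end{proof}

\subsection{Identification of the full parameter vector}
\begin{athm}[Identifiability; Theorem~E.1 of WWH]\label{thm:id}
Under Assumptions~\ref{a:link}--\ref{a:rec}, the joint law of the design and the recorded data determines $\bP$. It therefore also determines $\bS$ and $\bA$ in Equation~\eqref{eq:par}.
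\end{athm}
\begin{proof}
Let $\bP$ and $\bP'$ give the same law, possibly with different recording mechanisms.

\emph{Recording.} Condition on $\cW$. In the sequential case, the event $E_j=\{M_1=\dots=M_j=1\}$ has a conditional probability given $Y_{1:L}$ that is positive and depends only on $Y_{1:j-1}$. The law of $Y_j$ given $Y_{1:j-1}$ is thus unchanged by conditioning further on $E_j$, and so it is observable. In either case of Assumption~\ref{a:rec}, therefore, $\bP$ and $\bP'$ assign equal probabilities to single responses and to pairs. This holds for almost every design, and by continuity throughout the support.

\emph{Single responses.} Fix an item, omit its index, and let $v=\operatorname{Var}X(t)>0$. For standard normal $Z$, the function $G_v(u)=\E F(u+\sqrt v Z)$ is strictly increasing, and $G_v(0)=1/2$ by symmetry. It is real analytic, being the convolution of a bounded function with a Gaussian density. Equation~\eqref{eq:irt} gives
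\begin{equation}\label{eq:marg}
G_v(\theta_m-\bg^\top\bw)=G_{v'}(\theta'_m-\bg'^\top\bw)
\end{equation}
on the support of $\bw$. We claim that $G_v(u)=G_{v'}(\kappa u)$ for some $\kappa>0$ and all $u$. For the probit link, this holds with $\kappa^2=(1+v')/(1+v)$.

For the logit link, restrict \eqref{eq:marg} to the segment in Assumption~\ref{a:cov}. This gives $G_v(u)=G_{v'}(\kappa u+u_0)$ for some constants $\kappa,u_0$ and all $u$ in an interval, hence for all real $u$. Monotonicity gives $\kappa>0$, and evaluation at zero gives $u_0=0$. By monotone convergence,
\begin{equation}\label{eq:tail}
e^{-u}G_v(u)=\E\frac{e^{\sqrt vZ}}{1+e^{u+\sqrt vZ}}\longrightarrow e^{v/2}\qquad(u\to-\infty).
\end{equation}
So $e^{u+v/2}\sim e^{\kappa u+v'/2}$, which forces $\kappa=1$ and $v'=v$.

For either link, the claim and \eqref{eq:marg} give $\theta'_m-\bg'^\top\bw=\kappa(\theta_m-\bg^\top\bw)$ on the support. Since the support lies in no hyperplane,
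\begin{equation}\label{eq:scale}
\theta'_{km}=\kappa_k\theta_{km},\qquad \bg'_k=\kappa_k\bg_k\qquad\text{for all }k,m.
\end{equation}

\emph{Pairs.} The covariance of $U=X_k(t)$ and $V=X_l(t+\tau)$ is the $(k,l)$ entry of
\[
\mathbf C(\tau)=\bL\bO e^{-\bG^\top\tau}\bL^\top+\operatorname{diag}(\sigma_1^2,\dots,\sigma_K^2).
\]
For $\tau\in J$, take a design from Assumption~\ref{a:lag}, and consider the probability that both responses equal $0$. Let $u_1=\theta_{k0}-\bg_k^\top\bw_j$ and $u_2=\theta_{l0}-\bg_l^\top\bw_{j'}$, where $j,j'$ are the two visits.

For the logit link, the probability is $\E F(u_1-U)F(u_2-V)$. The numbers $u_1,u_2$ and the two variances are the same under $\bP'$. For the probit link, take independent standard normal errors $\epsilon_1,\epsilon_2$. By \eqref{eq:scale}, equality of the probabilities reads
\[
\Pr(U+\epsilon_1\le u_1,\ V+\epsilon_2\le u_2)
=\Pr\Bigl(\frac{U'+\epsilon_1}{\kappa_k}\le u_1,\ \frac{V'+\epsilon_2}{\kappa_l}\le u_2\Bigr),
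\]
and both Gaussian pairs have variances $1+v_k$ and $1+v_l$. In either case, Lemma~\ref{lem:flip} yields
\[
C'_{kl}(\tau)=\kappa_k\kappa_lC_{kl}(\tau).
\]
Both sides are analytic in $\tau$, so the equality extends from $J$ to $\mathbb R$. At $\tau=0$ and $l=k$, it says $v'_k=\kappa_k^2v_k$. For the probit link, subtracting this from $1+v_k'=\kappa_k^2(1+v_k)$ leaves $\kappa_k=1$. Thus, for both links, $\bP$ and $\bP'$ share all thresholds, all $\bg_k$, and the function $\mathbf C$.

\emph{Anchors.} Since $e^{-\bG^\top\tau}\to\mathbf0$ as $\tau\to\infty$, the limit of $\mathbf C$ gives the $\sigma_k$. Subtracting it leaves $\bL\bO e^{-\bG^\top\tau}\bL^\top$. At $\tau=0$, its anchor block is $\mathbf D\bO\mathbf D$, whose diagonal gives $\mathbf D$ and which then gives $\bO$. Its anchor columns $\bL\bO\mathbf D$ give $\bL$. The derivative of its anchor block at zero, $-\mathbf D\bO\bG^\top\mathbf D$, gives $\bG$. Finally, the vectors $\bg_k$ contain every $\boldsymbol\beta_k$ and the entries of $\mathbf D\boldsymbol\Phi$ and $\mathbf D\boldsymbol\alpha$. Hence $\bP'=\bP$.
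\end{proof}

\section{Large-sample inference}\label{app:asy}
\subsection{Marginal likelihood and regularity conditions}
Let $\vt\in\Theta\subset\mathbb R^d$ be free coordinates for the fitted model, with true value $\vt_0$. For a set $\mathcal O$ of recorded cells $(j,k)$ with values $y=(y_{jk})$, put
\begin{equation}\label{eq:lik}
p_{\vt}(y;\mathcal O,\cW)=\E\prod_{(j,k)\in\mathcal O}\bigl\{F(\eta_{jk,y_{jk}})-F(\eta_{jk,y_{jk}-1})\bigr\}.
\end{equation}
The expectation is over $\br$ and $\mathbf b$, and $F(\eta_{jk,-1})$ and $F(\eta_{jk,c_k-1})$ stand for $0$ and $1$. Let $\ell_i(\vt)$ be the logarithm of \eqref{eq:lik} for subject $i$, and let $L_N=\sum_{i=1}^N\ell_i$.

\begin{assumption}[Bounded design]\label{a:iid}
Subjects are independent and identically distributed, and all dimensions are fixed. Visit counts and covariates are bounded, and visit times lie in a fixed interval $[0,T]$.
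\end{assumption}
\begin{assumption}[Interior point]\label{a:int}
The point $\vt_0$ is interior to $\Theta$. Near it, $\vt\mapsto\bP$ is a $C^3$ map into the parameter set of Section~\ref{sec:model}. The function $F:\mathbb R\to(0,1)$ is strictly increasing and $C^3$, and its first three derivatives grow at most polynomially.
\end{assumption}
\begin{assumption}[Information]\label{a:info}
The matrix $\cI=\operatorname{Var}\{\nabla\ell_1(\vt_0)\}$ is positive definite.
\end{assumption}
\begin{assumption}[Separation]\label{a:sep}
A measurable global maximizer $\vh$ of $L_N$ exists. For each $\varepsilon>0$, there is $c_\varepsilon>0$ such that, with probability tending to one,
\begin{equation}\label{eq:sep}
L_N(\vt)\le L_N(\vt_0)-c_\varepsilon N\qquad\text{whenever }\|\vt-\vt_0\|\ge\varepsilon .
\end{equation}
\end{assumption}
\begin{assumption}[Ignorability and prior]\label{a:ign}
The law of $\cW$ does not involve $\vt$. Responses are missing at random \citep{Rubin1976}, so that $(\mathcal O,y)$ has conditional probability $\nu(\mathcal O\mid y,\cW)\,p_{\vt}(y;\mathcal O,\cW)$. Any parameters of $\nu$ are distinct from $\vt$ and a priori independent of it. The prior density $\pi$ of $\vt$ is proper, and is continuous and positive at $\vt_0$.
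\end{assumption}

The posterior density is therefore proportional to $\pi e^{L_N}$. These are Assumptions~F.1--F.5 of WWH, without the minimum gap between visits and without the design conditions for identifiability. Remark~\ref{rem:chart} covers coordinates that are only $C^1$.

\subsection{Likelihood regularity and the limit theorem}
\begin{lem}[Bounded derivatives]\label{lem:smooth}
Under Assumptions~\ref{a:iid}--\ref{a:int}, $\ell_i$ is $C^3$ on a fixed closed ball about $\vt_0$, and its first three derivatives are bounded there by a nonrandom constant.
\end{lem}
\begin{proof}
Take independent standard normal vectors $\mathbf z,\mathbf z'$ and a Brownian motion $\mathbf W$ independent of them, the same for all $\vt$. Let $\mathbf L$ and $\mathbf B$ be the Cholesky factors of $\bO$ and $\bG\bO+\bO\bG^\top$. The latent variables can be realized as $b_k=\sigma_kz'_k$ and
\begin{equation}\label{eq:path}
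\br(t)=e^{-\bG t}\mathbf L\mathbf z+\mathbf B\mathbf W(t)-\int_0^t e^{-\bG(t-s)}\bG\mathbf B\mathbf W(s)\,ds .
\end{equation}
Indeed, \eqref{eq:sde} is a linear ordinary differential equation for $\br-\mathbf B\mathbf W$, and \eqref{eq:path} is its solution.

Fix one of the finitely many possible triples $(n,\mathcal O,y)$. Let $\vt$ range over a small closed ball, and let the times and covariates range over a compact box. All coefficient matrices in \eqref{eq:path} are $C^3$ in $(\vt,t,s)$. So, for each sample path, $\eta_{jkm}$ and its first three $\vt$-derivatives are continuous in $(\vt,\cW)$ and bounded by a constant multiple of
\[
Z^*=1+\|\mathbf z\|+\|\mathbf z'\|+\max_{0\le t\le T}\|\mathbf W(t)\| ,
\]
a variable with all moments finite. By the chain and product rules, the first three $\vt$-derivatives of the product in \eqref{eq:lik} are bounded by a polynomial in $Z^*$. By dominated convergence, $p_{\vt}$ is three times differentiable, and it and these derivatives are continuous in $(\vt,\cW)$. Every factor in \eqref{eq:lik} is positive, so the same is true of $\log p_{\vt}$. Compactness gives the bound.
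\end{proof}

\begin{athm}[Consistency and asymptotic normality; Theorem~F.1 of WWH]\label{thm:asy}
Under Assumptions~\ref{a:iid}--\ref{a:ign}, the following hold as $N\to\infty$.
\begin{enumerate}
\renewcommand{\labelenumi}{(\alph{enumi})}
\item The estimator $\vh$ is consistent and is interior to $\Theta$ with probability tending to one. Moreover, $\sqrt N(\vh-\vt_0)\xrightarrow{d}\cN(\mathbf0,\cI^{-1})$.
\item The posterior is consistent. The total-variation distance between the posterior law of $\sqrt N(\vt-\vh)$ and $\cN(\mathbf0,\cI^{-1})$ tends to zero in probability.
\item Let $g$ be a measurable, possibly vector-valued functional that is $C^1$ near $\vt_0$, with Jacobian $\dot g$ at $\vt_0$. Put $V=\dot g\,\cI^{-1}\dot g^\top$. Then $\sqrt N\{g(\vh)-g(\vt_0)\}\xrightarrow{d}\cN(\mathbf0,V)$, and the posterior law of $\sqrt N\{g(\vt)-g(\vh)\}$ converges weakly to the same limit in probability. If $g$ is scalar and $\dot g\ne\mathbf0$, the interval between its posterior quantiles of orders $0<\gamma_1<\gamma_2<1$ covers $g(\vt_0)$ with probability tending to $\gamma_2-\gamma_1$.
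\end{enumerate}
Part~(c) applies in particular to $\boldsymbol\alpha+\boldsymbol\Phi\mathbf x$, $e^{-\bG\tau}$, and $\bO-e^{-\bG\tau}\bO e^{-\bG^\top\tau}$, which are smooth in $\bP$ for fixed $\mathbf x$ and $\tau$.
\end{athm}
\begin{proof}
\emph{One Hessian bound.} Put $\bH_N=-N^{-1}\nabla^2L_N$. For each design, the finite sum $\sum_{\mathcal O,y}\nu\,p_{\vt}$ equals one. Differentiating it once and twice and averaging over the design gives $\E\nabla\ell_1(\vt_0)=\mathbf0$ and $-\E\nabla^2\ell_1(\vt_0)=\cI$. Hence $N^{-1/2}\nabla L_N(\vt_0)\xrightarrow{d}\cN(\mathbf0,\cI)$, and $\bH_N(\vt_0)\to\cI$ almost surely. Lemma~\ref{lem:smooth} supplies a constant $M$ such that, on its ball and in operator norm,
\begin{equation}\label{eq:hess}
\|\bH_N(\vt)-\cI\|\le\|\bH_N(\vt_0)-\cI\|+M\|\vt-\vt_0\| .
\end{equation}
Let $\lambda$ be the least eigenvalue of $\cI$. Shrink the ball to a closed ball $B$ of radius $\varepsilon$, with $M\varepsilon\le\lambda/4$, on which $\pi$ is bounded.

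Assumption~\ref{a:sep} gives $\vh\to\vt_0$ in probability. So every subsequence has a further subsequence along which, almost surely,
\begin{equation}\label{eq:good}
\vh\to\vt_0,\qquad \bH_N(\vt_0)\to\cI,\qquad\text{and \eqref{eq:sep} holds for this $\varepsilon$ and all large }N .
\end{equation}
To prove a convergence in probability, it therefore suffices to deduce it from \eqref{eq:good} for fixed data. Under \eqref{eq:good}, for large $N$ the point $\vh$ is interior to $B$, so $\nabla L_N(\vh)=\mathbf0$. By \eqref{eq:hess}, we also have $\bH_N\succeq(\lambda/2)\mathbf I$ on $B$ for large $N$, and $\bH_N(\vt_N)\to\cI$ whenever $\vt_N\to\vt_0$.

\emph{Part (a).} Integrating the Hessian from $\vt_0$ to $\vh$ gives
\[
N^{-1/2}\nabla L_N(\vt_0)=\Bigl\{\int_0^1\bH_N\bigl(\vt_0+s(\vh-\vt_0)\bigr)\,ds\Bigr\}\sqrt N(\vh-\vt_0).
\]
The matrix in braces tends to $\cI$ in probability by \eqref{eq:hess}, and Slutsky's lemma gives (a).

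\emph{Part (b).} Assume \eqref{eq:good}. The posterior density of $\bu=\sqrt N(\vt-\vh)$ is proportional to
\[
f_N(\bu)=\pi(\vh+\bu/\sqrt N)\exp\{L_N(\vh+\bu/\sqrt N)-L_N(\vh)\},
\]
taken to be zero when the argument leaves $\Theta$. On $B_N=\sqrt N(B-\vh)$, Taylor's theorem writes the exponent as $-\tfrac12\bu^\top\bH_N(\widetilde\vt)\bu$, with $\widetilde\vt$ between $\vh$ and $\vh+\bu/\sqrt N$. Each fixed $\bu$ eventually lies in $B_N$. Thus $f_N\mathbf1_{B_N}$ converges pointwise to
\[
f(\bu)=\pi(\vt_0)\exp(-\tfrac12\bu^\top\cI\bu)
\]
and is dominated by $(\sup_B\pi)\exp(-\lambda\|\bu\|^2/4)$. Outside $B_N$, the integral of $f_N$ is at most $N^{d/2}e^{-c_\varepsilon N}$, by \eqref{eq:sep}, $L_N(\vh)\ge L_N(\vt_0)$, and $\int\pi=1$. So $f_N\to f$ in $L^1$. Since $\int f>0$, also $f_N/\!\int f_N\to f/\!\int f$ in $L^1$. This is the total-variation limit, and together with $\vh\to\vt_0$ it implies posterior consistency.

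\emph{Part (c).} The limit for $g(\vh)$ is the delta method applied to (a). Extend $g$ by zero outside $\Theta$. Under \eqref{eq:good}, the maps
\[
g_N(\bu)=\sqrt N\{g(\vh+\bu/\sqrt N)-g(\vh)\}
\]
converge pointwise to $\dot g\bu$. Let $\mathbf Z\sim\cN(\mathbf0,\cI^{-1})$. Applying a map cannot increase total variation, so by (b) the posterior law of $g_N(\bu)$ is within $o(1)$ of the law of $g_N(\mathbf Z)$. The latter converges weakly to the law of $\dot g\mathbf Z$, which is $\cN(\mathbf0,V)$.

For scalar $g$ with $\dot g\neq\mathbf 0$, we have $V>0$, so quantiles converge. That is, the posterior $\gamma$-quantile $q_{N,\gamma}$ of $g$ satisfies $\sqrt N\{q_{N,\gamma}-g(\vh)\}\to z_\gamma\sqrt V$ in probability, where $z_\gamma$ is the standard normal quantile. By Slutsky's lemma, $\sqrt N\{q_{N,\gamma}-g(\vt_0)\}\xrightarrow{d}\cN(z_\gamma\sqrt V,V)$. This limit has no atoms and gives mass $\gamma$ to $(0,\infty)$. Taking $\gamma=\gamma_2$ and $\gamma=\gamma_1$ and subtracting gives the coverage.
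\end{proof}

\begin{remark}[Less regular coordinates]\label{rem:chart}
The coordinates listed by WWH are infinitely differentiable, but their text also admits $C^1$ coordinates. Suppose, then, that Assumption~\ref{a:int} holds only for $\boldsymbol\psi=\chi(\vt)$, where $\chi$ is a $C^1$ diffeomorphism near $\vt_0$. The separation, information, and prior conditions transfer to $\boldsymbol\psi$. Outside $B$, the proof uses only \eqref{eq:sep} and the total prior mass, so it can be run in $\boldsymbol\psi$. Parts (a) and (c) for $\vt$ follow from (c) for $\boldsymbol\psi$ and the chain rule. For (b), we have $\sqrt N\{\chi(\vh+\bu/\sqrt N)-\chi(\vh)\}\to\dot\chi\bu$, so Taylor's theorem in $\boldsymbol\psi$ still gives $f_N\to f$ pointwise. The integrals $\int f_N$ and $\int f$ have the same values in both coordinate systems. Hence $\int f_N\to\int f$, and Scheff\'e's lemma gives convergence in $L^1$.
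\end{remark}

\end{document}
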